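# A short proof of the convergence of a nonmonotone smoothing-type algorithm for equalities and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zhang and Huang's global convergence theorem for a nonmonotone smoothing-type algorithm. For a continuously differentiable $f$ with $f'(x)+\mu I$ invertible for all $x$ and all $\mu>0$, every accumulation point of the iterates yields a solution. The iterates are bounded under a coercivity condition weaker than the original growth assumption. The weakening matters: we also show that no function satisfies both original assumptions, whereas every strongly monotone $C^1$ function satisfies ours.

*MSC:* 90C33; 65K05; 65H10

*Keywords:* System of equalities and inequalities; Smoothing-type algorithm; Nonmonotone line search; Global convergence

## 1. Introduction

A smoothing-type algorithm applies Newton's method to a smooth approximation of a nonsmooth equation while driving the smoothing parameter to zero; see Qi, Sun and Zhou [1]. Huang, Zhang and Wu [2] used this approach for inequalities. Zhang and Huang [3] combined it with the nonmonotone line search of Zhang and Hager [4] to treat the system

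$$
f_i(x)\le 0\quad (1\le i\le m),\qquad f_i(x)=0\quad (m<i\le n), \tag{1.1}
$$

where $n\ge1$, $0\le m\le n$, and $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Related algorithms for such systems were later studied in [5,6].

The main theorem of [3, Theorem 4.1] says that, under an invertibility assumption and a growth assumption (Assumptions 3.1 and 4.1 below), the iterates are bounded and their accumulation points yield solutions of (1.1). We know of no proof other than the original one. Ours is simpler in two respects.

- **Boundedness.** In [3], the two alternatives of the growth assumption are treated separately, each by contradiction. We read off directly from the Newton equation that the slack variables satisfy $|s_i^{k+1}|\le\max\{|s_i^k|,\beta\}$, where $\beta$ is the initial smoothing parameter. Ordinary coercivity then bounds the remaining variables.
- **Accumulation points.** In [3], step sizes bounded away from zero are handled by a series, and vanishing step sizes by a limit of difference quotients and a second descent estimate. We use one descent estimate and one fixed trial step, with no cases.

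The slack estimate appears to be new. The second simplification combines two known ideas. The function values and reference values of an averaged line search have the same limit, as in De Marchi [7, Lemma 4.3]. Descent that is uniform near an accumulation point is a classical device [8], used for monotone smoothing methods in [1]. We prove everything needed from both.

The two assumptions of [3] turn out to be incompatible (Proposition 6.1). Our convergence proof makes no use of this fact, and it works under weaker assumptions that can be satisfied.

Sections 2 and 3 describe the reformulation and the algorithm, and Section 4 proves the main theorem. The later sections are supplements. Section 5 treats the local rate under an additional nonsingularity hypothesis, Section 6 examines the assumptions, and Section 7 concludes.

Norms are Euclidean, $e$ is a vector of ones, and $e^0:=(1,0,\dots,0)$. We write $z=(\mu,x,s)\in\mathbb R_+\times\mathbb R^n\times\mathbb R^m$ and $z^k=(\mu_k,x^k,s^k)$.

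## 2. Smooth reformulation of (1.1)

Following [2,3], for $\mu\ge0$ let

$$
\phi(\mu,a):=\begin{cases}a,&a\ge\mu,\\ (\mu+a)^2/(4\mu),&|a|<\mu,\\ 0,&a\le-\mu.\end{cases}
$$

This function is continuous, and $\phi(0,a)=\max\{0,a\}$. For $\mu>0$ it is continuously differentiable: $p:=\partial\phi/\partial a$ equals $1$, $(\mu+a)/(2\mu)$ and $0$ on the three pieces, and $q:=\partial\phi/\partial\mu$ equals $p(1-p)$. Hence

$$
0\le q\le p,\qquad \phi(\mu,a)=\mu q+ap, \tag{2.1}
$$

the equality being Euler's identity for a function homogeneous of degree one.

Put $\Phi(\mu,s):=(\phi(\mu,s_i))_{i=1}^m$ and

$$
H(z):=\begin{pmatrix}\mu\\ f(x)+\mu x-(s,0)\\ \Phi(\mu,s)+\mu s\end{pmatrix},\qquad \Psi(z):=\|H(z)\|^2, \tag{2.2}
$$

where $(s,0)\in\mathbb R^n$. If $H(z)=0$, then $\mu=0$, $s\le0$ and $f(x)=(s,0)$, so $x$ solves (1.1).

## 3. The smoothing-type algorithm

We abbreviate $\Psi(z^k)$ to $\Psi_k$.

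**Algorithm 3.1** (Zhang and Huang [3]).

*Step 0.* Fix $\delta,\tau\in(0,1)$, $\sigma\in(0,1/2)$, $\beta>0$ with $\tau\beta<1$, and $0\le\eta_{\min}\le\eta_{\max}<1$. Write $\kappa:=2\sigma(1-\tau\beta)\in(0,1)$. Start at $k=0$ from any $z^0$ with $\mu_0=\beta$, and let $R_0:=\Psi_0$, $Q_0:=1$, $\theta_0:=\tau\min\{1,\Psi_0\}$.

*Step 1.* Stop if $\Psi_k=0$. Otherwise solve

$$
H'(z^k)\Delta z^k=-H(z^k)+\beta\theta_ke^0. \tag{3.1}
$$

*Step 2.* Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, where $\alpha_k$ is the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$
\Psi(z^k+t\Delta z^k)\le(1-\kappa t)R_k. \tag{3.2}
$$

*Step 3.* With any $\eta_k\in[\eta_{\min},\eta_{\max}]$, put

$$
Q_{k+1}:=\eta_kQ_k+1,\qquad R_{k+1}:=\frac{\eta_kQ_kR_k+\Psi_{k+1}}{Q_{k+1}},\qquad \theta_{k+1}:=\min\{\theta_k,\tau\Psi_{k+\ell}\}. \tag{3.3}
$$

Increase $k$ by one and return to Step 1.

Here $\ell\in\{0,1\}$ is fixed. The update is printed in [3] with $\ell=0$, but the proofs there use $\theta_k\le\tau\Psi_k$, which corresponds to $\ell=1$. Our proof of the main theorem covers both readings.

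**Assumption 3.1** ([3]). The matrix $f'(x)+\mu I$ is invertible whenever $x\in\mathbb R^n$ and $\mu>0$.

Under this assumption $H'(z)$ is invertible for $\mu>0$. Indeed, the first, third and second blocks of $H'(z)\Delta z=0$ give, in turn, $\Delta\mu=0$, $\Delta s=0$ (as $p+\mu>0$) and $\Delta x=0$. Thus $\Delta z^k=d(z^k,\theta_k)$, where

$$
d(z,\theta):=H'(z)^{-1}\bigl(-H(z)+\beta\theta e^0\bigr)
$$

is continuous for $\mu>0$.

The next two lemmas are standard; compare [1,3,4,7].

**Lemma 3.1.** *The iterates of Algorithm 3.1 have the following properties.*

(i) $0<\beta\theta_k\le\mu_k\le\beta$.

(ii) $\Psi_k\le R_k\le R_0$. *If the iteration is infinite, $\Psi_k$ and $R_k$ converge to a common limit $L$.*

**Proof.** The first row of (3.1) reads $\mu_k+\Delta\mu_k=\beta\theta_k$, so $\mu_{k+1}$ lies between $\beta\theta_k$ and $\mu_k$. Since $\theta_k$ is nonincreasing and $\Psi_k\ge\mu_k^2$, (i) follows by induction.

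By (3.2), $\Psi_{k+1}\le R_k$, and by (3.3), $R_{k+1}$ lies between these two numbers. This gives the inequalities in (ii) and the convergence of $R_k$. By induction $Q_k\le1/(1-\eta_{\max})$, so $R_k-\Psi_{k+1}=Q_{k+1}(R_k-R_{k+1})\to0$. $\square$

**Lemma 3.2.** *Let Assumption 3.1 hold, let $\mu>0$, and let $0<\theta\le\tau\min\{1,\Psi(z)\}$. Then some $t\in\{1,\delta,\delta^2,\dots\}$ satisfies*

$$
\Psi(z+t\,d(z,\theta))<(1-\kappa t)\Psi(z).
$$

**Proof.** Since $\theta\le\tau\sqrt{\Psi(z)}$ and $0<\mu\le\sqrt{\Psi(z)}$, the derivative of the left side at $t=0$ is

$$
-2\Psi(z)+2\beta\theta\mu\le-2(1-\tau\beta)\Psi(z)<-\kappa\Psi(z).\qquad\square
$$

In particular, under Assumption 3.1 the algorithm with $\ell=1$ is well defined. For $\ell=0$, see Remark 6.2.

## 4. Global convergence of Algorithm 3.1

The growth assumption of [2,3] is as follows.

**Assumption 4.1.** Whenever $\|x^k\|\to\infty$ and $\{\mu_k\}\subset\mathbb R_+$ is bounded, some index $i$ satisfies

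$$
\limsup_{k\to\infty}\,\bigl(f_i(x^k)+\mu_kx_i^k\bigr)=+\infty\quad\text{or}\quad\limsup_{k\to\infty}\,\mu_k\bigl(f_i(x^k)+\mu_kx_i^k\bigr)=-\infty .
$$

Either alternative makes $\{f(x^k)+\mu_kx^k\}$ unbounded. Passing to subsequences, we see that Assumption 4.1 implies the following coercivity condition.

**Assumption 4.2.** Whenever $\{\mu_k\}\subset\mathbb R_+$ and $\{f(x^k)+\mu_kx^k\}$ are bounded, so is $\{x^k\}$.

The next theorem therefore contains [3, Theorem 4.1].

**Theorem 4.1.** *Let $f$ be continuously differentiable and satisfy Assumption 3.1, and let $\{z^k\}$ be an infinite sequence generated by Algorithm 3.1. Then every accumulation point of $\{x^k\}$ solves (1.1). If Assumption 4.2 also holds, in particular if Assumption 4.1 does, then $\{z^k\}$ is bounded.*

**Proof.** *Part 1: boundedness.* Fix $k$ and $i\le m$. Write $\mu:=\mu_k$, $\nu:=\beta\theta_k$, $a:=s_i^k$ and $b:=a+\Delta s_i^k$, and evaluate $p,q$ at $(\mu,a)$. Row $i$ of the last block of (3.1) is

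$$
(q+a)(\nu-\mu)+(p+\mu)(b-a)=-\phi(\mu,a)-\mu a.
$$

Substituting $\phi(\mu,a)=\mu q+ap$ gives $(\mu+p)b=(\mu-\nu)a-\nu q$. Since $0<\nu\le\mu\le\beta$ and $0\le q\le p$,

$$
|b|\le\frac{\mu|a|+p\beta}{\mu+p}\le\max\{|a|,\beta\}. \tag{4.1}
$$

As $s_i^{k+1}$ lies between $a$ and $b$, induction yields $|s_i^k|\le\max\{|s_i^0|,\beta\}$. Thus $\{(\mu_k,s^k)\}$ is bounded. By (2.2) and Lemma 3.1(ii),

$$
\|f(x^k)+\mu_kx^k\|\le\sqrt{R_0}+\|s^k\|,
$$

so under Assumption 4.2 the sequence $\{x^k\}$ is bounded too.

*Part 2: accumulation points.* Let $x^*$ be an accumulation point of $\{x^k\}$. Since $\{(\mu_k,s^k)\}$ is bounded, a subsequence $\{z^k\}_{k\in K}$ converges to some $z^*=(\mu_*,x^*,s^*)$. Then $\Psi(z^*)=L$, and it suffices to show that $L=0$.

Suppose $L>0$. The positive numbers $\Psi_k$ then have a positive infimum, so (3.3) and Lemma 3.1(i) give

$$
\theta_k\to\theta_*:=\tau\min\{1,\inf_j\Psi_j\}\in\bigl(0,\tau\min\{1,L\}\bigr],\qquad\mu_*\ge\beta\theta_*>0.
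$$

Lemma 3.2 provides a fixed trial step $t$ with

$$
\Psi(z^*+t\,d(z^*,\theta_*))<(1-\kappa t)L.
$$

Because $\Psi$ and $d$ are continuous and $R_k\to L$, this $t$ satisfies (3.2) for all large $k\in K$. For these $k$ we have $\alpha_k\ge t$, and hence $\Psi_{k+1}\le(1-\kappa t)R_k$. In the limit $L\le(1-\kappa t)L$, a contradiction. $\square$

## 5. Local superlinear convergence of Algorithm 3.1

The local theorem [3, Theorem 5.1] adds the hypothesis that every matrix in the Clarke Jacobian $\partial H(z^*)$ is nonsingular. That set contains all limits of $H'(z)$ along sequences $z\to z^*$ with $\mu>0$. We show that the hypothesis forces $m=0$, so the classical Newton estimate can replace semismooth analysis. Like the proof in [3], ours uses $\theta_k\le\tau\Psi_k$, so we take $\ell=1$.

**Theorem 5.1.** *Let $f$ be continuously differentiable and satisfy Assumption 3.1. Let $z^*$ be an accumulation point of an infinite sequence generated by Algorithm 3.1 with $\ell=1$. Suppose all limits of $H'(z)$ along sequences $z\to z^*$ with $\mu>0$ are nonsingular. Then $m=0$, and:*

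(i) *$\alpha_k=1$ whenever $z^k$ is close enough to $z^*$, and $z^k\to z^*$;*

(ii) *$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$ and $\mu_{k+1}=o(\mu_k)$;*

(iii) *if $f'$ is Lipschitz, then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$ and $\mu_{k+1}=O(\mu_k^2)$.*

**Proof.** The preceding proof gives $H(z^*)=0$, so $\mu_*=0$ and $s^*\le0$. Suppose $m\ge1$. For $\varepsilon>0$, $\Phi$ vanishes near $z=(\varepsilon,x^*,s^*-2\varepsilon e)$, so the last row of $H'(z)$ is $(s_m^*-2\varepsilon,0,\dots,0,\varepsilon)$. As $\varepsilon\downarrow0$, $H'(z)$ tends to a matrix whose last row is a multiple of its first, contrary to the hypothesis.

Hence $m=0$, the map $H(z)=(\mu,f(x)+\mu x)$ is $C^1$ on $\mathbb R^{1+n}$, and $H'(z^*)$ is invertible. Put $r_k:=\|z^k-z^*\|$. For $z^k$ near $z^*$, the matrices $H'(z^k)^{-1}$ are bounded and $\Psi_k/r_k^2$ lies between two positive constants. As $\theta_k\le\tau\Psi_k$,

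$$
z^k+\Delta z^k-z^*=H'(z^k)^{-1}\bigl[H'(z^k)(z^k-z^*)-H(z^k)+\beta\theta_ke^0\bigr]=o(r_k),
$$

and this is $O(r_k^2)$ if $f'$ is Lipschitz. Therefore $\Psi(z^k+\Delta z^k)=o(\Psi_k)$. Since $\Psi_k\le R_k$, close enough to $z^*$ we get $\alpha_k=1$ and $r_{k+1}\le r_k/2$. This proves (i) and the rates for $z^k$.

Finally, $\Psi_k$ eventually decreases to zero, so $\theta_k=\tau\Psi_k$ and $\mu_{k+1}=\beta\tau\Psi_k$ for large $k$. Thus $\mu_{k+1}/r_k^2$ lies between two positive constants, and the rates for $\mu_k$ follow. $\square$

## 6. Further discussions

The following result explains why we proved Theorem 4.1 under Assumption 4.2.

**Proposition 6.1.** *No continuously differentiable $f:\mathbb R^n\to\mathbb R^n$ satisfies both Assumptions 3.1 and 4.1. Every strongly monotone, continuously differentiable $f$ satisfies Assumptions 3.1 and 4.2.*

**Proof.** Suppose Assumptions 3.1 and 4.1 hold, and fix an integer $k\ge1$. The range of $x\mapsto f(x)+x/k$ is open by the inverse function theorem. It is closed because, by Assumption 4.2, a sequence with convergent images is bounded. The map is therefore onto, and we may choose $x^k$ with

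$$
f(x^k)+x^k/k=-ke.
$$

Since $f$ is bounded on bounded sets, $\|x^k\|\to\infty$. With $\mu_k=1/k$, the two expressions in Assumption 4.1 equal $-k$ and $-1$ for every $i$. Neither alternative holds, a contradiction.

Now let $f$ be strongly monotone with modulus $\gamma>0$. Then $v^{\mathrm T}f'(x)v\ge\gamma\|v\|^2$, which gives Assumption 3.1. For $\mu\ge0$ we also have $x^{\mathrm T}(f(x)+\mu x-f(0))\ge\gamma\|x\|^2$. Hence $\|f(x)+\mu x\|\ge\gamma\|x\|-\|f(0)\|$, which gives Assumption 4.2. $\square$

Thus Theorems 4.1 and 5.1 of [3], read literally, hold vacuously for either value of $\ell$. Theorem 4.1 above applies to every strongly monotone $C^1$ function and every $0\le m\le n$.

**Remark 6.1.** In [3], the inequality $\mu_*>0$ is attributed to the positivity and monotonicity of $\{\mu_k\}$, which alone do not imply it. In our proof it follows from the common limit in Lemma 3.1(ii).

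**Remark 6.2.** With $\ell=0$, the line search can fail even under Assumptions 3.1 and 4.2, in which case no infinite sequence is generated. Take $n=1$, $m=0$, $f(x)=x$, $x^0=0$, $\beta=1$ and $\eta_0=0$. Then $z^1=(\tau,0)$, $\theta_1=\tau$, $\Delta z^1=0$ and $R_1=\Psi_1>0$, so no step satisfies (3.2). We therefore regard $\ell=1$ as the intended update.

## 7. Some final remarks

The global convergence theorem of Zhang and Huang follows from the weighted-average bound (4.1) and a single trial step chosen at an accumulation point. Under Assumption 3.1, a growth condition is needed only to bound $\{x^k\}$, and Assumption 4.2 suffices for that. We claim no local rate when inequalities are present, since the nonsingularity hypothesis of [3] excludes that case.
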